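\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\EE}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\Ga}{\mathrm{Ga}}
\newcommand{\KL}{\mathrm{KL}}
\begin{document}

\title{Sharp Conditions and Explicit Maps for the Asymptotic Equivalence of
Spectral Density Estimation,\\ Scale Regression and White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Golubev, Nussbaum and Zhou proved that a stationary Gaussian sample is
asymptotically equivalent to a Gaussian scale regression when the spectral
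density $f$ is bounded below and has Sobolev smoothness $\alpha>1/2$. We prove
this equivalence under the sole condition that the $L_2$-modulus of continuity
of $\log f$ is uniformly $o(t^{1/2})$. For solid parameter sets this condition
is also necessary. The equivalence maps are explicit: apart from a Fourier
transform, they are a random rotation of the sample and the reversal of a
random final segment. The further passage to Gaussian white noise has a
different threshold. On an ellipsoid with nondecreasing weights $w_k$,
equivalence to scale regression holds if and only if $w_k/k\to\infty$, and
equivalence to white noise holds if and only if $w_k/(k\log k)\to\infty$. For
$w_k\asymp k(\log k)^b$ we find the exact order of both Le Cam distances.
\end{abstract}

\noindent{\small\textit{Key words and phrases.} Stationary Gaussian process,
Le Cam distance, critical smoothness, Markov kernel, periodogram, quantile
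transformation, asymptotic nonequivalence.}

\section{Introduction and main results}

Let $y=(y_1,\dots,y_n)$ be consecutive values of a real, centered, stationary
Gaussian sequence with spectral density $f$. Its covariance matrix is
\[
\Gamma_n(f)=(\gamma_f(s-t))_{s,t=1}^n,\qquad
\gamma_f(k)=\int_{-\pi}^{\pi}e^{\ii k\omega}f(\omega)\,d\omega .
\]
By a spectral density we mean an even, $2\pi$-periodic, integrable $f\ge0$ whose
logarithm $g=\log f=\sum_k\theta_f(k)e^{\ii k\omega}$ is square integrable. For
a set $\Sigma$ of spectral densities we compare three experiments with parameter
$f\in\Sigma$:
\begin{align*}
\cE_n:&\quad y\sim N(0,\Gamma_n(f));\\
\cS_n:&\quad z_j\sim N(0,J_{j,n}(f))\ \text{ independent},\quad j=1,\dots,n;\\
\cG_n:&\quad dZ_\omega=\log f(\omega)\,d\omega+2(\pi/n)^{1/2}dW_\omega,
\quad\omega\in[-\pi,\pi].
\end{align*}
Here $J_{j,n}(f)$ is the mean of $f$ over the $j$th of $n$ equal subintervals of
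$[-\pi,\pi]$.

Golubev, Nussbaum and Zhou (2010), cited below as GNZ, showed that $\cE_n$ and
$\cS_n$ are asymptotically equivalent if $\Sigma$ is bounded away from zero and
lies in a Sobolev ball of smoothness $\alpha>1/2$. Their second theorem, proved
in Zhou (2004), gives equivalence with $\cG_n$ if $\Sigma$ is moreover bounded in
the Besov space $B^\alpha_{6,6}$. They left open the construction of simple
equivalence maps. We construct such maps, and we determine where each of the two
equivalences ends.

Two heuristic observations suggest the answers. First, $y$ differs from a
stationary process on a circle of $n$ points in that the circle has been cut in
one place. The cut can be detected if its position is known. At a random
position it should be undetectable, even if its Kullback--Leibler information is
unbounded, provided that this information is $o(\log n)$.

Second, let $\log f$ be a bump of small height $a$ covering $m$ of the $n$
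subintervals. Its Sobolev norm of order $1/2$ is about $a$, whatever $m$ is. When
the position is unknown, the bump becomes visible at $ma^2\asymp\log n$. The
log-likelihood ratios in $\cS_n$ and $\cG_n$ then have standard deviations of
order $\sqrt{\log n}$, and their means differ by $ma^3\asymp a\log n$. Thus the
white noise approximation should require $a\sqrt{\log n}\to0$, and not merely
$a\to0$.

To state the results, let $\|\cdot\|_q$ be the $L_q$-norm for $d\omega/2\pi$ on
$[-\pi,\pi]$ and put $D_tg=g(\cdot+t)-g$. For $p\ge1$ define, with $g=\log f$,
\[
\epsilon(p)^2=\sup_{f\in\Sigma}\ \sup_{0<t\le\pi/p}\frac{\|D_tg\|_2^2}{t},
\qquad
\rho(p)^2=\sup_{f\in\Sigma}\int_0^{\pi/p}\frac{\|D_tg\|_2^2}{t^2}\,dt .
\]
Since $\|D_tg\|_2^2=\sum_k4\sin^2(kt/2)\theta_f(k)^2$, we have, with absolute
constants,
\begin{equation}\label{moduli}
\rho(p)^2\asymp\sup_{f\in\Sigma}\sum_k|k|\min(1,|k|/p)\,\theta_f(k)^2,
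\qquad \epsilon(p)\le C\rho(p).
\end{equation}
Let $\omega_j=2\pi(j-\lceil n/2\rceil)/n$, $j=1,\dots,n$, be the Fourier
frequencies, and let $H$ be the orthogonal matrix with entries
$H_{jt}=n^{-1/2}(\cos t\omega_j+\sin t\omega_j)$. Define the permutations
\[
\tau x=(x_n,x_1,\dots,x_{n-1}),\qquad
\sigma_ux=(x_1,\dots,x_u,\;x_n,x_{n-1},\dots,x_{u+1}).
\]
Let $U$ be uniform on $\{1,\dots,n\}$ and $V$ uniform on the integers in
$[n/3,2n/3]$, both independent of the data. A star denotes the transpose or
adjoint.

\begin{theorem}\label{th1}
If $\epsilon(p)\to0$ as $p\to\infty$, then $\cE_n$ and $\cS_n$ are
asymptotically equivalent, with equivalence maps
\begin{equation}\label{maps}
y\mapsto(2\pi)^{-1/2}H\tau^Uy,\qquad z\mapsto(2\pi)^{1/2}\sigma_VH^*z .
\end{equation}
More precisely, there is an absolute constant $\epsilon_0>0$ with the following
property. If
\begin{equation}\label{standing}
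\epsilon(p_0)\le\epsilon_0\quad\text{for some }p_0\ge1,
\end{equation}
then both maps have total variation error at most $C(\epsilon(n^c)+n^{-c})$,
uniformly over $\Sigma$. The constants $c,C>0$ depend only on $p_0$.
\end{theorem}

\begin{theorem}\label{th2}
If $\rho(p)^2\log p\to0$, then $\cE_n$, $\cS_n$ and $\cG_n$ are asymptotically
equivalent. More precisely, under \eqref{standing},
\[
\Delta(\cE_n,\cG_n)+\Delta(\cS_n,\cG_n)\le
C\big(\rho(n^c)\sqrt{\log n}+n^{-c}\big),
\]
with $c,C>0$ depending only on $p_0$. The bound is attained by explicit maps
which do not depend on $\Sigma$.
\end{theorem}

For the converse, call a nonempty $\Sigma$ \emph{solid} if, together with $f$, it
contains every spectral density $\tilde f$ with
$|\theta_{\tilde f}(k)|\le|\theta_f(k)|$ for all $k$. For $M>0$ and arbitrary
weights $0<w_0\le w_1\le\cdots$, consider also the ellipsoids
\begin{equation}\label{ellipsoids}
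\Big\{f:\sum_kw_{|k|}\theta_f(k)^2\le M\Big\},\qquad
\Big\{f\ge M^{-1}:\sum_kw_{|k|}\gamma_f(k)^2\le M\Big\}.
\end{equation}
In the second case we assume $M^3>4\pi^2w_0$, since otherwise the set has at most
one element. The parameter set of GNZ is the second ellipsoid with
$w_k=\max(1,k^{2\alpha})$.

\begin{theorem}\label{th3}
(i) Let $\Sigma$ be solid, with $\sup_{f\in\Sigma}\|\log f\|_2<\infty$. Then
$\Delta(\cE_n,\cS_n)\to0$ if and only if $\epsilon(p)\to0$.

(ii) Let $\Sigma$ be either ellipsoid in \eqref{ellipsoids}. Then
\begin{align*}
\Delta(\cE_n,\cS_n)\to0&\iff w_k/k\to\infty,\\
\Delta(\cE_n,\cG_n)\to0\iff\Delta(\cS_n,\cG_n)\to0&\iff w_k/(k\log k)\to\infty .
\end{align*}

(iii) If in (ii) $w_k\asymp k(\log k)^b$ as $k\to\infty$, where $b>0$, then
\begin{align*}
\Delta(\cE_n,\cS_n)&\asymp(\log n)^{-b/2},\\
\Delta(\cE_n,\cG_n)\asymp\Delta(\cS_n,\cG_n)&\asymp\min\{1,(\log n)^{(1-b)/2}\}.
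\end{align*}
\end{theorem}

For $0<b\le1$, therefore, the time series can be replaced by independent
observations but not by the white noise model. Some comments on the results and
on earlier work follow.

\textbf{1.} \textit{The assumptions.} Theorems \ref{th1} and \ref{th2} contain
both theorems of GNZ, and show that the $B^\alpha_{6,6}$ condition can be
dropped. They require no upper or lower bound on $f$. For example, the first
ellipsoid with $w_k\asymp k\log k\log\log k$ contains densities for which $f$ or
$1/f$ is unbounded, and all three experiments are equivalent on it. The H\"older
case of the equivalence of $\cS_n$ and $\cG_n$ is due to Grama and Nussbaum
(1998). Later work has extended GNZ to locally stationary processes (Butucea,
Meister and Rohde (2024)) and to quantum time series (Nussbaum and Szko{\l}a
(2025)). We know of no earlier treatment of the critical smoothness for $\cE_n$.

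\textbf{2.} \textit{The periodogram.} The ordinates
$(2\pi n)^{-1}|\sum_ty_te^{\ii t\omega_j}|^2$ are invariant under $\tau$. Hence,
by Proposition \ref{closing} below, if $\epsilon(p)\to0$ then the whole vector of
ordinates with $0<\omega_j<\pi$ is close in total variation to a vector of
independent exponential variables. GNZ showed that the corresponding statement for
the discrete Fourier transform itself is false. For the latter, Choudhuri, Ghosal
and Roy (2004) proved contiguity under stronger smoothness conditions.

\textbf{3.} \textit{Critical smoothness in other models.} Nonequivalence at
smoothness $1/2$ goes back to Brown and Low (1996) and Brown and Zhang (1998). For
density estimation, Brown, Carter, Low and Zhang (2004) proved equivalence with
white noise on sets which are bounded below and compact in the Haar versions of
both $B^{1/2}_{2,2}$ and $B^{1/2}_{4,4}$. Sharp rates over H\"older classes are
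studied by Ray and Schmidt-Hieber (2018). Theorem \ref{th3} shows that in our
model compactness in $B^{1/2}_{2,2}$ alone does not give the white noise
approximation.

\textbf{4.} \textit{Methods.} The comparison with a periodic process, and the
splitting of gamma variables to change a grid, are taken from GNZ. Hiding a defect
at a random position is a device familiar from sample amplification (Axelrod,
Garg, Sharan and Valiant (2020)). Our truncated second moment argument is in the
spirit of Berestycki (2017). The dyadic quantile map of Section \ref{sec-wn} is a
gamma--beta version of the Poisson--binomial map of Brown, Carter, Low and Zhang
(2004). It is combined with soft thresholding (Donoho (1995)) and the two-step
globalization of Nussbaum (1996). The bound \eqref{converse} is a standard converse
from channel coding; see Polyanskiy, Poor and Verd\'u (2010).

\textbf{5.} \textit{Limits of the results.} The condition of Theorem \ref{th2} is
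shown to be necessary for ellipsoids, not for all solid sets. The exponent $c$ is
not optimized, so we do not claim sharp rates for $\alpha>1/2$.

\paragraph{Relations between experiments.}
Put $\|P-Q\|_{TV}=\sup_G|P(G)-Q(G)|$. For experiments $\mathcal A=(P_f)$ and
$\mathcal B=(Q_f)$, the deficiency $\delta(\mathcal A,\mathcal B)$ is the infimum
over Markov kernels $K$ of the error $\sup_f\|KP_f-Q_f\|_{TV}$. The distance
$\Delta$ is the larger of the two deficiencies, and asymptotic equivalence means
$\Delta\to0$.

\paragraph{Notation.}
We write $|\cdot|$ for the norm of a vector in a Hilbert space and for the
operator norm, and $\|\cdot\|$ for the Hilbert--Schmidt norm. For positive definite
$A\ne B$ we often use
\begin{equation}\label{tv}
\frac1{100}\le\frac{\|N(0,A)-N(0,B)\|_{TV}}{\min(1,\|A^{-1/2}BA^{-1/2}-I\|)}
\le\frac32
\end{equation}
(Devroye, Mehrabian and Reddad (2018), Theorem 1.1). The mean of a function $h$
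over an interval $I$ is $h_I$. In Sections \ref{sec-per}--\ref{sec-wn} we assume
\eqref{standing}. Unless stated otherwise, $c$ and $C$ there are positive
constants depending only on $p_0$, which may change from line to line. Since total
variation is at most one, we may assume that $n$ exceeds any such constant.

\section{The periodic Gaussian experiment}\label{sec-per}

Lemma \ref{exp} in the Appendix takes the place of bounds on $f$ and $1/f$. It
shows that $\epsilon(1)\le C$ and
\begin{equation}\label{expbound}
\big\|e^{|D_tg|}-1\big\|_2^2\le
\begin{cases}
C|t|&\text{for all }t,\\
C\epsilon(p)^2|t|&\text{for }|t|\le\pi/p,\ p\ge p_0 .
\end{cases}
\end{equation}

\begin{lemma}\label{means}
For every arc $I$ of the circle, $1\le f_Ie^{-g_I}\le f_I(1/f)_I\le C$. For every
partition of the circle into $n$ equal arcs,
$\sum_I|\log f_I-g_I|\le C\epsilon(n/2)^2$.
\end{lemma}

\begin{proof}
The first two inequalities are Jensen's. Since $\cosh x-1\le(e^{|x|}-1)^2$,
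\begin{align*}
f_I(1/f)_I-1&=|I|^{-2}\iint_{I\times I}\big(\cosh(g(x)-g(y))-1\big)\,dx\,dy\\
&\le|I|^{-2}\int_{|t|\le|I|}\int_I\big(e^{|D_tg(x)|}-1\big)^2dx\,dt .
\end{align*}
Now apply \eqref{expbound}, for the last assertion after summing over $I$.
\end{proof}

Let $I_j$ be the arc of length $2\pi/n$ centered at $\omega_j$, and put
$g_j=g_{I_j}$. Let $\Omega$ be the circulant matrix with eigenvalue $e^{g_j/2}$ on
the vector $(e^{-\ii t\omega_j})_{t=1}^n$. As $g$ is even, $\Omega$ is real and
symmetric, and $H\Omega H^*=\mathrm{diag}(e^{g_j/2})$. The \emph{periodic process}
is
\[
\tilde y\sim N(0,2\pi\Omega^2).
\]
For odd $n$ the arcs $I_j$ are the intervals defining $J_{j,n}$. For even $n$ they
are shifted by $\pi/n$, and
$\sum_j(g_j-J_{j,n}(g))^2\le n\|D_{\pi/n}g\|_2^2\le\pi\epsilon(n)^2$. In both
cases Lemma \ref{means} and \eqref{tv} give
\begin{equation}\label{per-scale}
\big\|\cL\big((2\pi)^{-1/2}H\tilde y\big)-\cL(z)\big\|_{TV}\le C\epsilon(n/2).
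\end{equation}

It remains to compare $y$ with $\tilde y$. Define the isometry
$E:\mathbb C^n\to L_2(d\omega)$ by
$Ex(\omega)=(2\pi)^{-1/2}\sum_{t=1}^nx_te^{\ii t\omega}$, and put
\[
T=f^{1/2}E\Omega^{-1},\qquad \check T=f^{-1/2}E\Omega,\qquad
A=T^*T=(2\pi)^{-1}\Omega^{-1}\Gamma_n(f)\Omega^{-1}.
\]
Thus $(2\pi)^{-1/2}\Omega^{-1}$ maps $y$ to $N(0,A)$ and $\tilde y$ to $N(0,I)$.
Note that $\check T^*T=I$.

Time indices are read modulo $n$, and $e_t$ denotes the $t$th unit vector. For a
set $J$ of indices let $\Pi_J$ be the coordinate projection, and put
$Q_J=\Omega\Pi_J\Omega^{-1}$. Our assumption is invariant under $g\mapsto-g$. This
symmetry exchanges $T$ with $\check T$, and $Q_J$ with $Q_J^*$.

We use the theorem of Hunt, Muckenhoupt and Wheeden (1973) in the following form.
If $f_I(1/f)_I\le C_0$ for all arcs $I$, then the projections onto the Fourier
modes in an interval of integers are bounded on $L_2(f\,d\omega)$, by a constant
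depending only on $C_0$. Lemma \ref{means} verifies the hypothesis.

\begin{lemma}\label{bounded}
We have $|T|+|\check T|+|A|+|A^{-1}|\le C$, and $|Q_J|\le C$ for every arc $J$ of
indices.
\end{lemma}

\begin{proof}
The polynomial $P(\omega)=e^{-\ii\lceil n/2\rceil\omega}Ex(\omega)$ has its
frequencies in a set $\mathcal K$ of $n$ consecutive integers with $|k|\le n/2$.
Let $\bar P$ be the step function equal to $P(\omega_j)$ on $I_j$. For
$k\in\mathcal K$, the $k$th Fourier coefficient of $\bar P$ is that of $P$
multiplied by $\sin(\pi k/n)/(\pi k/n)$. So $P$ is the image of $\bar P$ under the
Fourier multiplier $\mathbf 1_{\mathcal K}(k)(\pi k/n)/\sin(\pi k/n)$, whose total
variation is bounded by an absolute constant. Summation by parts, the theorem just
quoted and Lemma \ref{means} give
\[
\int|Ex|^2f\le C\int|\bar P|^2f\le C\,\frac{2\pi}n\sum_j|P(\omega_j)|^2e^{g_j}
=C|\Omega x|^2 .
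\]
Hence $|T|\le C$, and by symmetry $|\check T|\le C$. From $\check T^*T=I$ we get
$|x|\le C|Tx|$, which bounds $A^{-1}$. If $J$ is an interval in $\{1,\dots,n\}$,
the same theorem yields
\[
|Q_Jx|\le C|TQ_Jx|=C|f^{1/2}E\Pi_J\Omega^{-1}x|\le C|Tx|\le C|x| .
\]
Every other arc is the complement of such an interval.
\end{proof}

We next show that $A-I$ is concentrated near the cut between the indices $n$ and
$1$. Let $|t|_n$ be the distance from $t$ to $n\mathbb Z$, and put
$d_u(t)=\max(1,|t-u|_n)$. The arc of indices at distance less than $d_u(t)$ from
$t$ does not cross the gap between $u$ and $u+1$. For $d\ge1$ define the
nonincreasing functions
\[
\bar\epsilon(d)=\epsilon(\sqrt d)+d^{-1/2}\le C,\qquad
\beta(d)=\bar\epsilon(d)\,d^{-1/2}.
\]

\begin{lemma}\label{local}
(i) $|(T-E)e_t|+|(A-I)e_t|\le C\beta(d_0(t))$.

(ii) For an arc $J=\{u+1,\dots,v\}$,
\[
|(Q_J-\Pi_J)e_t|+|(Q_J^*-\Pi_J)e_t|\le C\beta\big(\min(d_u(t),d_v(t))\big).
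\]
\end{lemma}

\begin{proof}
For an integer $1\le d\le n$ let $K_d$ be the Jackson kernel, that is, the multiple
of $(\sin(\lceil d/2\rceil x/2)/\sin(x/2))^4$ with integral one. Its degree is less
than $d$, and $K_d\le Ck_d$, where $k_d$ is the periodic function equal to
$d(1+d|x|)^{-4}$ on $[-\pi,\pi]$. Splitting the integral at $|x|=\pi/\sqrt d$ and
using \eqref{expbound}, we obtain
\begin{equation}\label{jackson}
\int_{-\pi}^\pi k_d(x)\big\|e^{|D_xg|}-1\big\|_2^2\,dx\le C\beta(d)^2 .
\end{equation}
(For $d<p_0^2$ the first line of \eqref{expbound} suffices.)

Write $\phi=K_d*f^{-1/2}=\sum_{|k|<d}\phi_ke^{\ii k\omega}$ and put
$x_t=\sum_k\phi_ke_{t+k}$. By Jensen's inequality and \eqref{jackson},
$\|f^{1/2}\phi-1\|_2\le C\beta(d)$. Two applications of Jensen's inequality also
give
\begin{align*}
|\Omega x_t-e_t|^2&=\frac1n\sum_j\big(e^{g_j/2}\phi(\omega_j)-1\big)^2\\
&\le\frac1{2\pi}\sum_j\int_{I_j}\int_{-\pi}^{\pi}K_d(x-\omega_j)
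\big(e^{|g(\omega)-g(x)|}-1\big)^2dx\,d\omega\le C\beta(d)^2,
\end{align*}
since $K_d(x-\omega_j)\le Ck_d(x-\omega)$ for $\omega\in I_j$.

(i) Take $d=d_0(t)$. Then $Ex_t=\phi Ee_t$, so $T\Omega x_t=f^{1/2}\phi Ee_t$ and
\[
|(T-E)e_t|\le|T|\,|e_t-\Omega x_t|+\|f^{1/2}\phi-1\|_2\le C\beta(d).
\]
The same bound holds for $\check T$, and $A-I=T^*(T-\check T)$.

(ii) Take $d=\min(d_u(t),d_v(t))$. The support of $x_t$ lies in $J$ or in its
complement, so $Q_J\Omega x_t=\mathbf 1_J(t)\Omega x_t$. Hence
$|(Q_J-\Pi_J)e_t|\le(|Q_J|+1)|e_t-\Omega x_t|\le C\beta(d)$. The bound for $Q_J^*$
follows by symmetry.
\end{proof}

\section{Equivalence maps for the time series}

\subsection{A perturbation at a random position}

The matrices $B_u$ in the next lemma need not have bounded Hilbert--Schmidt norm,
and the likelihood ratios need not be square integrable. The set $\cN$ will be
empty for the first map in \eqref{maps}. For the second it will contain the two
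ends of the series.

\begin{lemma}\label{mixture}
For every $C_0\ge1$ there are $\zeta\in(0,1/4]$ and $c,C>0$ with the following
property. Let $\cN$ and $\cU$ be sets of indices with $\#\cU\ge n/4$, and let
$\varepsilon>0$. For $u\in\cU$ let $B_u$ be a real symmetric matrix such that

(a) the eigenvalues of $I+B_u$ lie in $[C_0^{-1},C_0]$, and $\Pi_\cN B_u\Pi_\cN=0$;

(b) for $t\notin\cN$, the number $d_u(t)|B_ue_t|^2$ is at most $C_0$, and it is at
most $\varepsilon^2$ if $d_u(t)\ge n^\zeta$.

\noindent Then
\[
\Big\|\frac1{\#\cU}\sum_{u\in\cU}N(0,I+B_u)-N(0,I)\Big\|_{TV}
\le C(\varepsilon+n^{-c}).
\]
\end{lemma}

\begin{proof}
Constants in this proof depend only on $C_0$. We may assume that
$\varepsilon\ge n^{-1/8}$ and that $\varepsilon$ is small. Let $P_u=N(0,I+B_u)$,
with expectation $\EE_u$ and density $L_u$ with respect to $N(0,I)$. Put
\[
\kappa(B,\tilde B)=\sum_{t\notin\cN}|Be_t|\,|\tilde Be_t| .
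\]
We use the two Gaussian estimates of Lemma \ref{gauss}, and $a\in(0,1)$ is the
exponent appearing there. All sums over $t$ below are restricted to $t\notin\cN$.
For $\sqrt n\le D\le n$ and $|u-v|_n\ge D$, condition (b) gives
\begin{align}
\sum_{d_u(t)\le D/2}|B_ue_t|\,|B_ve_t|
&\le C\big(n^{\zeta/2}+\varepsilon\sqrt D\big)\frac{\varepsilon}{\sqrt D}
\le C\varepsilon^2,\label{inner}\\
\sum_{d_u(t)>D/2}|B_ue_t|^2&\le C\varepsilon^2\log(en/D).\label{outer}
\end{align}
Let $\eta=\max(n^{-1/2},e^{-1/\varepsilon})$. Fix $u$, and split
$\bar L=(\#\cU)^{-1}\sum_vL_v$ according to the size of $|u-v|_n$.

\emph{Distant positions.} Suppose $|u-v|_n>\eta n$. Apply \eqref{inner} around $u$
and around $v$. On the remaining indices apply the Cauchy--Schwarz inequality and
\eqref{outer}. This gives
\[
\kappa(B_u,B_v)\le C\varepsilon^2\log(en/|u-v|_n)\le C\varepsilon .
\]
By Lemma \ref{gauss}(ii), $\EE_uL_v\le1+C\varepsilon^2\log(en/|u-v|_n)$. The
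logarithm has bounded average over $v$. So these terms contribute at most
$1+C\varepsilon^2$ to $\EE_u\bar L$.

\emph{Intermediate positions.} For $D=2^k\sqrt n<\eta n$, $k=0,1,\dots$, let $Z_D$
be the part of $\bar L$ with $D<|u-v|_n\le2D$. Let $\Pi$ be the projection onto the
coordinates in $\cN\cup\{t:d_u(t)\le D/2\}$. Put $\tilde B=\Pi B_u\Pi$ and
$\tilde P=N(0,I+\tilde B)$. The matrix $\tilde B$ satisfies (a). By \eqref{inner},
$\kappa(\tilde B,B_v)\le C\varepsilon^2$ for every $v$ occurring in $Z_D$. Lemma
\ref{gauss}(ii) then gives $\int Z_D\,d\tilde P\le CD/n$. By \eqref{outer},
$\|B_u-\tilde B\|^2\le C\varepsilon^2\log(en/D)$. Markov's inequality under
$\tilde P$ and Lemma \ref{gauss}(i) now yield
\[
P_u\big(Z_D>(D/n)^{1/2}\big)\le C(n/D)^{C\varepsilon^2}(D/n)^{a/2}\le C(D/n)^{a/4}.
\]

\emph{Close positions.} Let $Z$ be the part of $\bar L$ with $|u-v|_n\le\sqrt n$.
Its mean under $N(0,I)$ is at most $Cn^{-1/2}$. Moreover
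\[
\|B_u\|^2\le2\sum_t|B_ue_t|^2\le C+C(\zeta+\varepsilon^2)\log n,
\]
with $C$ independent of $\zeta$. If $\zeta$ is chosen small enough, the same
argument gives $P_u(Z>n^{-1/4})\le Cn^{-a/8}$.

\emph{Conclusion.} Sum the geometric series over $D$ and put $r=C\eta^{a/4}$. We
obtain an event $G_u$ with $P_u(G_u^c)\le r$, on which the terms with
$|u-v|_n\le\eta n$ contribute at most $r$ to $\bar L$. Put
$\tilde L=(\#\cU)^{-1}\sum_uL_u\mathbf 1_{G_u}\le\bar L$. Under $N(0,I)$ we have
$\EE\tilde L\ge1-r$ and
\[
\EE\tilde L^2\le\frac1{\#\cU}\sum_u\EE_u[\mathbf 1_{G_u}\bar L]
\le1+C\varepsilon^2+r .
\]
Therefore
$\EE|\bar L-1|\le r+(C\varepsilon^2+3r)^{1/2}\le C(\varepsilon+n^{-c})$.
\end{proof}

\subsection{From the time series to the periodic process}

\begin{proposition}\label{closing}
$\|\cL(\tau^Uy)-\cL(\tilde y)\|_{TV}\le C(\epsilon(n^c)+n^{-c})$.
\end{proposition}

\begin{proof}
Since $\tau$ commutes with $\Omega$, the vector $(2\pi)^{-1/2}\Omega^{-1}\tau^uy$
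has covariance $I+B_u$ with $B_u=\tau^u(A-I)\tau^{-u}$. By Lemma \ref{local}(i),
$|B_ue_t|\le C\beta(d_u(t))$. In view of Lemma \ref{bounded}, Lemma \ref{mixture}
applies with $\cN=\emptyset$ and $\varepsilon=C\bar\epsilon(n^\zeta)$.
\end{proof}

\subsection{From the periodic process to the time series}

The two ends of $\sigma_u\tilde y$ come from distant parts of the circle. They are
thus nearly independent, like the two ends of $y$. Their former neighbours now sit
next to the position $u$, which is random.

\begin{proposition}\label{opening}
$\|\cL(\sigma_V\tilde y)-\cL(y)\|_{TV}\le C(\epsilon(n^c)+n^{-c})$.
\end{proposition}

\begin{proof}
Fix $u\in[n/3,2n/3]$ and let $J=\{1,\dots,u\}$. Let $R_u$ be the permutation matrix
of the reflection $t\mapsto u+1-t$; it commutes with $\Omega$. Then
$\sigma_u=\Pi_J+R_u(I-\Pi_J)$ is a symmetric involution. The vector
$(2\pi)^{-1/2}\Omega^{-1}\sigma_u\tilde y$ has covariance $A_u=S_u^*S_u$, where
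\[
S_u=\Omega\sigma_u\Omega^{-1}=Q_J+R_u(I-Q_J),\qquad
S_u^*=\Omega^{-1}\sigma_u\Omega=Q_J^*+R_u(I-Q_J^*).
\]
We must compare the average of the laws $N(0,A_u)$ with $N(0,A)$. As $S_u^2=I$ and
$|S_u|\le C$, we have $|A_u|+|A_u^{-1}|\le C$. Also
$A_u-I=S_u^*(I-R_u)(Q_J-Q_J^*)$. Lemma \ref{local}(ii) therefore gives
\begin{equation}\label{Au}
|(A_u-I)e_t|\le C\beta\big(\min(d_0(t),d_u(t))\big).
\end{equation}

Put $r=\lfloor n/20\rfloor$, $\cN=\{t:|t|_n\le r/2\}$ and $\Pi=\Pi_\cN$. Write
$X\doteq Y$ if $\|X-Y\|\le C\bar\epsilon(r/2)$. This relation is preserved under
multiplication by operators of norm at most $C$. It holds whenever all columns of
$X-Y$, or all rows, have norm at most $C\beta(r/2)$. We claim that
\begin{equation}\label{ends}
\Pi A_u\Pi\doteq\Pi A\Pi .
\end{equation}
Let $J_1=\{1,\dots,r\}$ and $J_2=\{n-r+1,\dots,n\}$. Enlarge these to the arcs
$\tilde J_1=\{1-r,\dots,2r\}$ and $\tilde J_2=\{n-2r+1,\dots,n+r\}$. Put
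$Q_i=Q_{J_i}$, $\tilde Q_i=\Pi_{\tilde J_i}Q_i$ and $Q=Q_1+Q_2$. By Lemma
\ref{local}(ii), applied to the arcs $J_1$, $J_2$ and $J_1\cup J_2$,
\[
Q_i\doteq\tilde Q_i,\qquad Q\Pi\doteq\Pi .
\]
Now $S_uQ=Q_1+R_uQ_2\doteq\tilde Q_1+R_u\tilde Q_2$. The last two operators have
orthogonal ranges, because $\tilde J_1$ is disjoint from the reflected arc
$\{u+1-r,\dots,u+2r\}$. Thus
\begin{equation}\label{gram}
Q^*A_uQ\doteq\tilde Q_1^*\tilde Q_1+\tilde Q_2^*\tilde Q_2 .
\end{equation}
On the other hand, shifting $J_1$ by $2r$ does not cross the cut, so
$TQ_1=e^{-2\ii r\omega}T\tau^{2r}Q_1$. The range of $\tau^{2r}\tilde Q_1$ consists
of vectors supported in $\{r+1,\dots,4r\}$. Lemma \ref{local}(i) gives the first of
the relations
\[
TQ_1\doteq e^{-2\ii r\omega}E\tau^{2r}\tilde Q_1,\qquad
TQ_2\doteq e^{2\ii r\omega}E\tau^{-2r}\tilde Q_2 ,
\]
and the second follows in the same way. The ranges of the right sides have
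frequencies in the disjoint intervals $[1-r,2r]$ and $[n-2r+1,n+r]$ of $\mathbb Z$.
Hence \eqref{gram} also holds with $A$ in place of $A_u$. Together with
$Q\Pi\doteq\Pi$ this proves \eqref{ends}.

Define
\[
A^\circ=\Pi A\Pi+I-\Pi,\qquad A_u^\circ=A_u+\Pi(A-A_u)\Pi .
\]
Then $A^\circ\doteq A$ by Lemma \ref{local}(i), and $A_u^\circ\doteq A_u$ by
\eqref{ends}. We may assume that $\bar\epsilon(r/2)$ is small, since otherwise there
is nothing to prove. All these matrices then have eigenvalues in $[1/C,C]$. By
\eqref{tv}, replacing $A$ and $A_u$ by $A^\circ$ and $A_u^\circ$ costs at most
$C\bar\epsilon(r/2)$ in total variation.

Finally let $B_u=(A^\circ)^{-1/2}A_u^\circ(A^\circ)^{-1/2}-I$. As $A^\circ$ commutes
with $\Pi$, we have $\Pi B_u\Pi=0$. For $t\notin\cN$ we have
$B_ue_t=(A^\circ)^{-1/2}(A_u-I)e_t$ and $d_0(t)>r/2\ge c\,d_u(t)$. By \eqref{Au},
Lemma \ref{mixture} applies with $\varepsilon=C\bar\epsilon(n^\zeta)$.
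\end{proof}

Propositions \ref{closing} and \ref{opening}, together with \eqref{per-scale}, prove
Theorem \ref{th1}.

\section{The white noise approximation}\label{sec-wn}

By Theorem \ref{th1} and \eqref{moduli}, Theorem \ref{th2} will follow from
\begin{equation}\label{goal}
\Delta(\cS_n,\cG_n)\le C\big(\rho(n^{1/4})\sqrt{\log n}+n^{-1/4}\big).
\end{equation}

\subsection{Binning and sample splitting}

Let $\cD_l$ be the partition of $[0,\pi]$ into $2^l$ equal intervals. For an interval
$I$ put $m_I=n|I|/4\pi$. Set $L=64\log n$ and choose $l_0<l_1$ such that
\[
n^{1/4}\le2^{l_0}<2n^{1/4},\qquad 8L\le m:=n2^{-l_1-2}<16L .
\]
We call the intervals $R\in\cD_{l_0}$ \emph{roots}, the intervals
$J\in\cD:=\cD_{l_1}$ \emph{leaves}, and the intervals $I\in\cD_l$ with
$l_0\le l<l_1$ \emph{nodes}.

Let $\Ga(s)$ denote a gamma variable with shape $s$ and scale one. For
$h\in\mathbb R^{\cD}$ let $P_h$ be the law of $h+\eta$, where the $\eta_J$ are
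independent copies of $\log(\Ga(m)/m)$. Let $G_h=N(h,m^{-1}I)$, and write
$\bar g=(g_J)_{J\in\cD}$.

\begin{lemma}\label{binning}
The $\Delta$-distance between $\cS_n$ and
$(P_{\bar g}\otimes P_{\bar g})_{f\in\Sigma}$ is at most
$C\rho(n^{1/4})\sqrt{\log n}$. The same holds for $\cG_n$ and
$(G_{\bar g}\otimes G_{\bar g})_{f\in\Sigma}$.
\end{lemma}

\begin{proof}
For a partition $\cP$ of $[0,\pi]$ let $g_\cP$ be the step function with values
$g_I$. If all cells have lengths in $[\pi/2p,\pi/p]$, then
\begin{equation}\label{step}
\int_0^\pi(g-g_\cP)^2\le Cp\int_0^{\pi/p}\|D_tg\|_2^2\,dt\le C\epsilon(p)^2/p .
\end{equation}
Let $\mathcal H(\cP)$ be the experiment of independent variables
$e^{g_I}\Ga(2m_I)$, $I\in\cP$.

Now let $\cP$ be the partition induced on $[0,\pi]$ by the intervals defining
$\cS_n$. By Lemma \ref{means} and \eqref{tv}, the variances in $\cS_n$ can be changed
to $\exp J_{j,n}(g)$ at a cost $C\epsilon(n/2)$. The statistics
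$(z_j^2+z_{n+1-j}^2)/2$, with $z_j^2/2$ for an unpaired middle index, then form
$\mathcal H(\cP)$. The data are regenerated from them by drawing uniform angles and a
sign.

To pass from $\mathcal H(\cP)$ to $\mathcal H(\cD)$ or back, split each observation
among the nondegenerate intersections $I\cap J$, using independent Dirichlet
proportions with parameters $2m_{I\cap J}$. Then add the pieces within the new cells.
The pieces are independent gamma variables, with scale $e^{g_I}$ in one experiment
and $e^{g_J}$ in the other. The Hellinger affinity of $e^u\Ga(s)$ and $e^v\Ga(s)$ is
\[
\cosh((u-v)/2)^{-s}\ge e^{-s(u-v)^2/8}.
\]
So the squared total variation error is at most $Cn\int_0^\pi(g_\cP-g_\cD)^2$. By
\eqref{step} and \eqref{moduli}, this is at most
$Cm\,\epsilon(2^{l_1})^2\le C\rho(n^{1/4})^2\log n$.

In $\cG_n$, replacing the drift by $g_\cD(|\omega|)$ has a squared cost at most
$Cn\int_0^\pi(g-g_\cD)^2$, which obeys the same bound. The averages
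$(2|J|)^{-1}\int_{J\cup(-J)}dZ\sim N(g_J,1/2m)$ are then sufficient. Adding and
subtracting an independent $N(0,I/2m)$ vector gives two independent observations from
$G_{\bar g}$. Likewise, independent Beta$(m,m)$ proportions split $\mathcal H(\cD)$
into two independent halves, which have law $P_{\bar g}$ after division by $m$ and
taking logarithms. Both splittings can be undone.
\end{proof}

\subsection{Local experiments}

For $h\in\mathbb R^\cD$ let $h_I$ be the mean of $h_J$ over the leaves $J\subset I$.
For a node $I$ with halves $I^-,I^+$ put $a_I(h)=(h_{I^+}-h_{I^-})/2$, and let
$s_{IJ}=\pm1$ for $J\subset I^\pm$. If $R$ is the root containing $J$, the Haar
expansion reads
\[
h_J=h_R+\sum_{I\supset J}s_{IJ}\,a_I(h).
\]
For $Y\sim G_h$, the variables $Y_R\sim N(h_R,1/m_R)$ and
$a_I(Y)\sim N(a_I(h),1/m_I)$ are all independent.

For $s\ge4$ let $q_s:\mathbb R\to(-1,1)$ be the odd increasing bijection which maps
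$\xi\sim N(0,1)$ to a variable with density proportional to $(1-v^2)^{s/2-1}$.

\begin{lemma}\label{quantile}
For real $a$, the mean $u=\EE\,q_s(\sqrt s\,a+\xi)$ satisfies $|u|\le3|a|/2$ and
$|u-a|\le2|a|/s+|a|^3$.
\end{lemma}

\begin{proof}
The ratio of the density of $q_s(\xi)$ to that of $\xi/\sqrt{s-2}$ is nonincreasing on
$[0,\infty)$. The density of $\operatorname{artanh}q_s(\xi)$ is proportional to
$\cosh^{-s}$, and its ratio to that of $\xi/\sqrt s$ is nondecreasing on $[0,\infty)$.
The resulting stochastic orderings of the absolute values give, for $x\ge0$,
\[
\frac x{\sqrt s}-\frac{x^3}{3s^{3/2}}\le\tanh\frac x{\sqrt s}\le q_s(x)
\le\frac x{\sqrt{s-2}} .
\]
By symmetry let $a\ge0$. An odd function which is nonnegative on $[0,\infty)$ has
nonnegative mean under $N(\sqrt s\,a,1)$. Therefore
\[
a-a/s-a^3/3\le u\le a\sqrt{s/(s-2)}\le a(1+2/s),\qquad u\ge0.\qedhere
\]
\end{proof}

Define $\Psi:\mathbb R^\cD\to\mathbb R^\cD$ by
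\begin{equation}\label{Psi}
\Psi(Y)_J=Y_R+\sum_{I\supset J}\log(1+s_{IJ}V_I),\qquad
V_I=q_{m_I}\big(\sqrt{m_I}\,a_I(Y)\big).
\end{equation}
This is a bijection. Indeed, if $X=\Psi(Y)$ and $F_I$ is the mean of $e^{X_J}$ over
$J\subset I$, then
\[
Y_R=\log F_R,\qquad V_I=\frac{F_{I^+}-F_{I^-}}{F_{I^+}+F_{I^-}} .
\]
Suppose that $X\sim P_0$. By the independence of the sum and the ratio of gamma
variables, all $F_R$ and $V_I$ are then independent. Here $m_RF_R$ is distributed as
$\Ga(m_R)$, and $V_I$ as $q_{m_I}(\xi)$.

\begin{proposition}\label{localwn}
If $m_Ia_I(h)^2\le L$ for all nodes $I$, then
\[
\|G_h\circ\Psi^{-1}-P_h\|_{TV}^2\le C\Big(L\sum_Ia_I(h)^2+n^{-1/2}\Big).
\]
\end{proposition}

\begin{proof}
Adding a constant on a root commutes with $\Psi$, so we may assume that $h_R=0$ for
all $R$. Write $a_I=a_I(h)$. Since $m_I\ge16L$, we have $|a_I|\le1/4$.

In \eqref{Psi}, with $Y\sim G_h$, replace the $Y_R$ by independent variables
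$\log(\Ga(m_R)/m_R)$. Call the resulting law $\tilde P$. The Kullback--Leibler
divergence of $N(0,1/s)$ from the law of $\log(\Ga(s)/s)$ equals
\[
\log\Gamma(s)-s\log s+se^{1/(2s)}-\tfrac12\log(2\pi e/s),
\]
which is $O(1/s)$ by Stirling's formula. By Pinsker's inequality, the replacement has
squared cost at most $C2^{l_0}/m_R\le Cn^{-1/2}$. It remains to bound
$\KL(\tilde P,P_h)$.

By the description of $P_0$ above, $\KL(\tilde P,P_0)=\frac12\sum_Im_Ia_I^2$. Moreover
\[
\log\frac{dP_0}{dP_h}(X)=m\sum_J\big(h_J+(e^{-h_J}-1)e^{X_J}\big).
\]
Let $u_I$ be the mean of $V_I$ under $\tilde P$. By independence, the mean of
$e^{X_J}$ is $\pi_J=\prod_{I\supset J}(1+s_{IJ}u_I)$. We have $\sum_Jh_J=0$ and
$\sum_J(\pi_J-1)=0$. With $r_J=\log\pi_J-h_J$ this gives the identity
\begin{equation}\label{KL}
\KL(\tilde P,P_h)=\frac12\sum_Im_Ia_I^2+m\sum_J(e^{r_J}-1).
\end{equation}
The part of the last sum which is linear in $r_J$ equals
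\[
m\sum_Jr_J=\frac12\sum_Im_I\log(1-u_I^2)\le-\frac12\sum_Im_Iu_I^2 .
\]
By Lemma \ref{quantile}, $m_I(a_I^2-u_I^2)\le C(a_I^2+m_Ia_I^4)\le CLa_I^2$, and
\[
|r_J|\le\sum_{I\supset J}|\log(1+s_{IJ}u_I)-s_{IJ}a_I|
\le C\sum_{I\supset J}\big(a_I^2+|a_I|/m_I\big).
\]
The $m_I$ double along the chain of nodes containing $J$, so
$\sum_{I'\supseteq I}a_{I'}^2\le2L/m_I$. Consequently
\[
\Big(\sum_{I\supset J}a_I^2\Big)^2\le4L\sum_{I\supset J}\frac{a_I^2}{m_I},\qquad
\Big(\sum_{I\supset J}\frac{|a_I|}{m_I}\Big)^2\le\sum_{I\supset J}\frac{a_I^2}{m_I},
\]
the second by the Cauchy--Schwarz inequality. Thus
$r_J^2\le CL\sum_{I\supset J}a_I^2/m_I\le C$, and hence
$e^{r_J}-1\le r_J+Cr_J^2$. A node $I$ contains $m_I/m$ leaves, so
$m\sum_Jr_J^2\le CL\sum_Ia_I^2$. Inserting these bounds in \eqref{KL} gives
$\KL(\tilde P,P_h)\le CL\sum_Ia_I^2$. Pinsker's inequality completes the proof.
\end{proof}

\subsection{Preliminary estimators and globalization}

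Put $\lambda_I=\frac12(L/m_I)^{1/2}$. For $x\in\mathbb R^\cD$ let $\hat g(x)$ be the
vector with root means zero and with
\[
a_I(\hat g(x))=\operatorname{sign}(a_I(x))\,(|a_I(x)|-\lambda_I)_+ .
\]

\begin{lemma}\label{pilot}
Let $x$ have law $P_{\bar g}$ or $G_{\bar g}$. With probability at least $1-2/n$, the
vector $h=\bar g-\hat g(x)$ satisfies $m_Ia_I(h)^2\le L$ for all nodes, and
$\sum_Ia_I(h)^2\le2\pi\rho(n^{1/4})^2$.
\end{lemma}

\begin{proof}
We have $(\log\Gamma)''(s)\le2/s$ for $s\ge1$. So for $|t|\le1/2$ and $J\ne J'$,
\[
\EE e^{tm(\eta_J-\eta_{J'})}=\frac{\Gamma(m+tm)\Gamma(m-tm)}{\Gamma(m)^2}
\le e^{4t^2m}.
\]
The variable $m_Ia_I(\eta)$ is a sum of $m_I/2m$ independent terms
$m(\eta_J-\eta_{J'})$. Hence $\EE\exp(tm_Ia_I(x-\bar g))\le\exp(2t^2m_I)$, and this
also holds in the Gaussian case. Taking $t=\pm\lambda_I/4$ gives
\[
\mathbb P\big(|a_I(x-\bar g)|>\lambda_I\big)\le2e^{-L/32}=2n^{-2}.
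\]
There are fewer than $n$ nodes. If none of these events occurs, then
$|a_I(h)|\le\min(2\lambda_I,|a_I(\bar g)|)$ for all $I$. Finally,
\[
a_I(\bar g)^2\le\iint_{I^-\times I^+}\frac{(g(u)-g(v))^2}{(u-v)^2}\,du\,dv .
\]
The rectangles $I^-\times I^+$ are disjoint and lie in $\{0\le v-u\le\pi2^{-l_0}\}$.
Summing over $I$ proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Given $(Y^1,Y^2)\sim G_{\bar g}\otimes G_{\bar g}$, define successively
\[
X^2=\hat g(Y^1)+\Psi\big(Y^2-\hat g(Y^1)\big),\qquad
X^1=\hat g(X^2)+\Psi\big(Y^1-\hat g(X^2)\big).
\]
Let $r_n$ be the right side of \eqref{goal}. Both $(P_h)$ and $(G_h)$ are location
families. Conditioning on $Y^1$, we see from Lemma \ref{pilot} and Proposition
\ref{localwn} that $\cL(Y^1,X^2)$ is within $r_n$ of $G_{\bar g}\otimes P_{\bar g}$.
In the same way, the second step maps $G_{\bar g}\otimes P_{\bar g}$ to within $r_n$
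of $P_{\bar g}\otimes P_{\bar g}$. Each step is a bijection, so the inverse map has
the same total variation error. With Lemma \ref{binning} this proves \eqref{goal}.
None of the maps used depends on $\Sigma$.
\end{proof}

\section{Lower bounds for the deficiencies}

In this section $\varphi(x)$ stands for either $e^x$ or $1+x$. The letter $\psi$
denotes a real even trigonometric polynomial.

\subsection{An oscillation which the time series does not see}

\begin{proposition}\label{low1}
Let $\psi$ have frequencies only in $1.1n\le|k|\le1.4n$. Suppose that
$\|\psi\|_4\le2\|\psi\|_2$ and $\lambda:=\sqrt n\|\psi\|_2\le1/2$. If $\Sigma$
contains $1$ and $\varphi(\psi)$, then $\delta(\cE_n,\cS_n)\ge c\lambda$ for
$n\ge C$, where $c$ and $C$ are absolute constants.
\end{proposition}

\begin{proof}
By the Cauchy--Schwarz inequality, $\|\psi\|_\infty\le\lambda$. Thus
$\varphi(\psi)=1+\psi+r$ with $|r|\le\psi^2$, and
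$\sqrt n\|r\|_2\le2\lambda/\sqrt n$. We have $\Gamma_n(\psi)=0$ and
$\|\Gamma_n(r)\|\le2\pi\sqrt n\|r\|_2$. By \eqref{tv}, the two laws in $\cE_n$ are at
distance at most $C\lambda/\sqrt n$.

The frequencies of $\psi=\sum\psi_ke^{\ii k\omega}$ are distinct modulo $n$. Hence
\[
\sum_jJ_{j,n}(\psi)^2=n\sum_k\psi_k^2\Big(\frac{\sin(\pi k/n)}{\pi k/n}\Big)^2
\ge c\lambda^2,\qquad\sum_jJ_{j,n}(r)^2\le n\|r\|_2^2 .
\]
By \eqref{tv}, the two laws in $\cS_n$ are at distance at least $c\lambda$. A Markov
kernel cannot increase total variation. So the deficiency is at least half the
difference of the two distances.
\end{proof}

\subsection{A dip which is easier to locate in white noise}

\begin{proposition}\label{low2}
Let $0<c_0\le1/2$, and let $K$ be an integer with $\sqrt n\le K\le n/\log^2n$. Suppose
that $\Sigma$ contains $\varphi(\psi)$ for every $\psi$ of degree at most $K$ with
$\|\psi\|_\infty\le c_0$ and $\|\psi\|_2^2\le c_0n^{-1}\log n$. Then, for $n\ge C$,
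\[
\min\{\delta(\cE_n,\cG_n),\delta(\cS_n,\cG_n)\}\ge c\sqrt{K/n}\,\log n-Cn^{-c},
\]
where $c,C>0$ depend only on $c_0$.
\end{proposition}

\begin{proof}
\emph{The parameters.} Let $F(x)=(\sin(Kx/2)/(K\sin(x/2)))^2$, which has degree
$K-1$. On $[-\pi,\pi]$ we have $0\le F\le\min(1,(\pi/Kx)^2)$, and $F\ge4/\pi^2$ for
$|x|\le\pi/K$. Divide $[0,\pi]$ into $N=\lfloor\sqrt K\rfloor$ equal intervals $U_i$
with midpoints $x_i$. For a small constant $\kappa$ put $a^2=\kappa Kn^{-1}\log n$,
so that $a^2\le\kappa/\log n$. Define
\begin{gather*}
\psi_i=-a\big(F(\cdot-x_i)+F(\cdot+x_i)\big),\qquad f_i=\varphi(\psi_i),\qquad
g_i=\log f_i\le0,\\
h_i(\omega)=\log\varphi\big(-aF(|\omega|-x_i)\big)\,\mathbf 1\{|\omega|\in U_i\}.
\end{gather*}
The $h_i$ have disjoint supports, and $\mu^2=\frac n2\|h_i\|_2^2$ does not depend on
$i$. With absolute constants,
\[
\mu^2\asymp n\|\psi_i\|_2^2\asymp na^2/K=\kappa\log n .
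\]
Fix $\kappa$ so small that, for large $n$, all $f_i$ lie in $\Sigma$ and
$\mu^2\le\log N$. Then $\mu\to\infty$ and $a\mu\asymp\sqrt{K/n}\log n\le1$. The decay
of $F$ gives $\|g_i-h_i\|_\infty\le Ca/K$. As $K\ge\sqrt n$, it follows that
\begin{equation}\label{trunc}
\sqrt n\,\|g_i-h_i\|_2\le Ca .
\end{equation}

\emph{The decision problem.} Let $\xi\sim N(0,1)$ and $\alpha=\mathbb P(\xi>\mu)$.
For large $n$ we have $N\alpha\ge N^{1/3}$. The index $i$ is drawn uniformly from
$\{1,\dots,N\}$. The statistician names a list of at most
$\ell=N\alpha+2(N\alpha)^{2/3}$ indices, and succeeds if it contains $i$.

\emph{White noise.} By \eqref{trunc} we may replace the drift $g_i$ by $h_i$ at a
cost $Ca$. The statistics $n(4\pi\mu)^{-1}\int h_k\,dZ$, $k=1,\dots,N$, are then
independent $N(\mu\mathbf 1\{k=i\},1)$. List those $k$ for which the statistic
exceeds $\mu$, and return the empty list if there are more than $\ell$. By Chebyshev's
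inequality the latter has probability at most $(N\alpha)^{-1/3}$. So in $\cG_n$ this
procedure succeeds with probability at least
\begin{equation}\label{succG}
\tfrac12-Ca-N^{-1/9}.
\end{equation}

\emph{Scale regression.} Let $\EE_i$ and $\EE_0$ refer to $\cS_n$ with $f=f_i$ and
$f=1$, and let $\Lambda_i$ be the corresponding log-likelihood ratio. Put $t=\mu^2/2$
and $\chi(x)=(1-e^{-x})_+$. Suppose that a randomized procedure lists $i$ with
probability $p_i(z)$, so that $\sum_ip_i\le\ell$. Since
\[
\EE_ip_i-e^t\EE_0p_i=\EE_i\big[p_i(1-e^{t-\Lambda_i})\big]\le\EE_i\chi(\Lambda_i-t),
\]
its success probability is at most
\begin{equation}\label{converse}
\max_i\EE_i\chi(\Lambda_i-t)+e^t\ell/N .
\end{equation}
A shift of the normal density gives $e^t\alpha=\frac12-\EE\chi(\mu\xi)$. Therefore
\begin{equation}\label{listterm}
e^t\ell/N\le\tfrac12-\EE\chi(\mu\xi)+N^{-1/9}.
\end{equation}

Put $v_j=J_{j,n}(f_i)$. Under $f_i$ we have
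$\Lambda_i=\frac12\sum_j((v_j-1)\xi_j^2-\log v_j)$ with independent standard normal
$\xi_j$. For $-1\le x\le0$ we have $e^x-1-x\le x^2/2-|x|^3/8$. Also
$n\|g_i\|_3^3\ge ca\mu^2$. Jensen's inequality and \eqref{trunc} now give, for large
$n$,
\[
\EE_i\Lambda_i\le\frac n{4\pi}\int_{-\pi}^\pi(e^{g_i}-1-g_i)
\le\frac12(\mu+Ca)^2-ca\mu^2\le t-c_1a\mu^2
\]
with a constant $c_1>0$.

The standard deviation of $\Lambda_i$ is $\sqrt{n/2}\,\|\bar f_i-1\|_2$, where
$\bar f_i$ is the step function with values $v_j$. By the inequalities of Poincar\'e
and Bernstein,
\[
\|\bar f_i-f_i\|_2\le C(K/n)\|\psi_i\|_2\le Ca\|\psi_i\|_2 .
\]
Moreover $\|f_i-1-g_i\|_2\le Ca\|\psi_i\|_2$. With \eqref{trunc}, the standard
deviation is thus $\mu(1+O(a))$. As $\max_j|v_j-1|\le Ca$, the Berry--Esseen theorem
shows that $\Lambda_i-\EE_i\Lambda_i$ is within $Ca$ of $\mu\xi$ in Kolmogorov
distance.

The function $\chi$ is the distribution function of a standard exponential variable
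$X$, which we take independent of $\xi$. Hence
\begin{align*}
\EE_i\chi(\Lambda_i-t)&\le\EE\chi(\mu\xi-c_1a\mu^2)+Ca\\
&=\EE\chi(\mu\xi)-\mathbb P\big(X/\mu<\xi\le X/\mu+c_1a\mu\big)+Ca\\
&\le\EE\chi(\mu\xi)-ca\mu+Ca,
\end{align*}
because $\mu\ge1$ and $a\mu\le C$. By \eqref{converse} and \eqref{listterm}, no
procedure in $\cS_n$ succeeds with probability above $\frac12-ca\mu+Ca+N^{-1/9}$.
Comparison with \eqref{succG} gives, already on the parameter set
$\{f_1,\dots,f_N\}$,
\[
\delta(\cS_n,\cG_n)\ge ca\mu-Ca-2N^{-1/9}.
\]

\emph{Time series.} For $s>0$ we have
$\|D_sg_i\|_2\le C\min(1,Ks)\|\psi_i\|_2\le Ca\sqrt s$. So the set
$\{f_1,\dots,f_N\}$ has $\epsilon(1)\le Ca$. On this set, Theorem \ref{th1} with
$p_0=1$ gives $\Delta(\cE_n,\cS_n)\le C(a+n^{-c})$. Since $\mu\to\infty$, the terms
$Ca$ are absorbed by $ca\mu$, and both bounds follow.
\end{proof}

\subsection{Proof of Theorem \ref{th3}}

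(i) Sufficiency is Theorem \ref{th1}. For the converse put $K_l=1.2^l$ and
\[
b_l=K_l\sup_{f\in\Sigma}\sum_{K_l\le|k|<K_{l+1}}\theta_f(k)^2<\infty,\qquad l\ge0 .
\]
Then $\|D_tg\|_2^2/t\le C\sum_lb_l\min(K_lt,(K_lt)^{-1})$, so $b_l\to0$ would imply
$\epsilon(p)\to0$. Suppose that $\epsilon(p)\not\to0$. Then $b_l$ is bounded away from
zero along a subsequence.

For such $l$ take $n=\lfloor K_l/1.1\rfloor$. Keep the $l$th block of coefficients of
a suitable $g$, shrink it, and delete the other coefficients. This gives a polynomial
$\psi$ with frequencies in $1.1n\le|k|\le1.4n$, for which $\sqrt n\|\psi\|_2$ equals a
fixed $\lambda\in(0,1/2]$. If its cosine coefficients are given independent random
signs, then $\EE\|\psi\|_4^4\le12\|\psi\|_2^4$. So some choice of signs has
$\|\psi\|_4\le2\|\psi\|_2$. By solidity, $\Sigma$ contains $1$ and $e^\psi$.
Proposition \ref{low1} shows that $\Delta(\cE_n,\cS_n)\not\to0$.

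(ii) and (iii), \emph{upper bounds.} Constants may now depend on $w$ and $M$. On the
second ellipsoid, $|D_tg|\le M|D_tf|$. In both cases, the computation behind
\eqref{moduli} gives
\[
\rho(p)^2\le C\sup_{k\ge1}\frac{k\min(1,k/p)}{w_k}
\le Cp^{-1/2}\sup_{k\ge1}\frac k{w_k}+C\sup_{k\ge\sqrt p}\frac k{w_k}.
\]
Theorems \ref{th1} and \ref{th2} now yield sufficiency in (ii) and the upper bounds
in (iii).

\emph{Lower bounds.} Take $\varphi(x)=e^x$ and $f_0=1$ for the first ellipsoid. For
the second, take $\varphi(x)=1+x$ and a constant $f_0>1/M$ with
$4\pi^2w_0f_0^2<M$. By monotonicity of the weights, there is $c_2>0$ such that, for
every $K$,
\[
f_0\varphi(\psi)\in\Sigma\quad\text{if}\quad\deg\psi\le K,\quad
\|\psi\|_\infty\le c_2,\quad w_K\|\psi\|_2^2\le c_2 .
\]
Dividing all spectral densities by $f_0$ does not change the deficiencies.

Apply Proposition \ref{low1} to
$\psi(\omega)=c\min(n^{-1/2},w_{2n}^{-1/2})\cos(\lceil1.2n\rceil\omega)$. For large
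$n$ it gives
\[
\Delta(\cE_n,\cS_n)\ge c\min\big(1,\sqrt{n/w_{2n}}\big).
\]
This proves the first lower bound in (iii). If $w_K\le CK$ along a subsequence, the
choice $n=\lfloor K/2\rfloor$ shows that $\Delta(\cE_n,\cS_n)\not\to0$.

Proposition \ref{low2} applies whenever $\sqrt n\le K\le n/\log^2n$ and
$w_K\le Cn/\log n$. If $w_K\le CK\log K$ along a subsequence, let $n$ be the least
integer $n\ge8$ with $n/\log^2n\ge K$. These conditions then hold, and
$\sqrt{K/n}\log n\to1$. So neither distance to $\cG_n$ tends to zero. Finally, in
(iii) take $K=\lfloor n(\log n)^{-1-\max(b,1)}\rfloor$ for every large $n$. The
conditions hold again, and
\[
\sqrt{K/n}\,\log n\sim\min\{1,(\log n)^{(1-b)/2}\}.
\]
This completes the proof. \qed

\section{Appendix: analytic and Gaussian estimates}

\subsection{Exponential integrability of increments}

\begin{lemma}\label{exp}
There is an absolute constant $\epsilon_0>0$ such that \eqref{standing} implies
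$\epsilon(1)\le C$ and \eqref{expbound}, with $C$ depending only on $p_0$.
\end{lemma}

\begin{proof}
The first claim follows from $\|D_tg\|_2\le k\|D_{t/k}g\|_2$ with
$k=\lceil p_0\rceil$.

Let $M_sh(x)=s^{-1}\int_0^sh(x+v)\,dv$. For $0<s\le\pi$ we have
$\|M_sh\|_2\le\|h\|_2$ and $\|M_sh\|_\infty\le(2\pi/s)^{1/2}\|h\|_2$. Let $p\ge p_0$,
$0<s\le t\le\pi/p$ and $q\ge2$. Interpolation gives
$\|M_sD_sg\|_q\le3\epsilon(p)s^{1/q}$. Now use the identities
\[
M_{2s}g-M_sg=\tfrac12M_sD_sg,\qquad D_tg=D_t(g-M_tg)+M_tD_tg,
\]
summing the first over $s=t2^{-l}$, $l\ge1$. It follows that both $h=g-M_tg$ and
$h=D_tg$ satisfy $\|h\|_q\le C_1q\,\epsilon(p)t^{1/q}$, where $C_1$ is absolute. With
$\epsilon_0=1/(8eC_1)$ we get
\begin{equation}\label{series}
\big\|e^{2|h|}-1\big\|_2\le\sum_{k\ge1}\frac{2^k\|h\|_{2k}^k}{k!}
\le\sqrt t\sum_{k\ge1}\big(4eC_1\epsilon(p)\big)^k\le C\epsilon(p)\sqrt t .
\end{equation}
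This proves the second line of \eqref{expbound}, and the first for
$|t|\le t_0=\pi/p_0$.

For the remaining $t$, put $h=g-M_{t_0}g$. The function $M_{t_0}g$ has derivative
$D_{t_0}g/t_0$, so its oscillation is at most $C$. Thus
$|D_tg|\le|h|+|h(\cdot+t)|+C$. The Cauchy--Schwarz inequality and \eqref{series} give
$\|e^{|D_tg|}\|_2\le C\|e^{2|h|}\|_2\le C$, which suffices for $|t|>t_0$.
\end{proof}

\subsection{Two estimates used in Lemma \ref{mixture}}

\begin{lemma}\label{gauss}
Let $B,\tilde B$ be real symmetric matrices such that $I+B$ and $I+\tilde B$ have
eigenvalues in $[C_0^{-1},C_0]$. Put $P=N(0,I+B)$ and $\tilde P=N(0,I+\tilde B)$. Let
$L,\tilde L$ be their densities with respect to $N(0,I)$. There are $a\in(0,1)$ and
$c,C>0$, depending only on $C_0$, such that the following hold.

(i) $P(G)\le\exp(C\|B-\tilde B\|^2)\,\tilde P(G)^a$ for every event $G$.

(ii) Suppose that $\Pi_\cN B\Pi_\cN=\Pi_\cN\tilde B\Pi_\cN=0$ and that
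$\kappa=\sum_{t\notin\cN}|Be_t||\tilde Be_t|\le c$. Then
$\int L\tilde L\,dN(0,I)\le1+C\kappa$.
\end{lemma}

\begin{proof}
(i) The eigenvalues $\lambda_i$ of $(I+\tilde B)^{-1}(I+B)$ lie in
$[C_0^{-2},C_0^2]$, and $\sum_i(\lambda_i-1)^2\le C_0^2\|B-\tilde B\|^2$. For
$s=1/(2C_0^2)$,
\[
\int\Big(\frac{dP}{d\tilde P}\Big)^{1+s}d\tilde P
=\prod_i\lambda_i^{-s/2}\big(1-s(\lambda_i-1)\big)^{-1/2}
\le\exp\Big(C\sum_i(\lambda_i-1)^2\Big).
\]
H\"older's inequality gives the claim with $a=s/(1+s)$.

(ii) Write $Z=B\tilde B=Z_0+Z_1$, where $Z_0=B\Pi_\cN\tilde B$,
$Z_1=B\Pi\tilde B$ and $\Pi=I-\Pi_\cN$. The matrix
$Z_1=\sum_{t\notin\cN}(Be_t)(\tilde Be_t)^*$ has trace norm at most $\kappa$. The
vanishing of the $\cN\times\cN$ blocks implies
\[
|\operatorname{tr}Z|\le2\kappa,\qquad Z_0^2=B\Pi_\cN Z_1^*\Pi_\cN\tilde B .
\]
Hence $Z^2$ has trace norm at most $C\kappa$. By Weyl's inequality, the eigenvalues
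$\nu_i$ of $Z$ satisfy $\sum_i|\nu_i|^2\le C\kappa$, which is at most $1/4$ if $c$ is
small. It follows that $\det(I-sZ)>0$ for $0\le s\le1$, and
\[
|\log\det(I-Z)|\le|\operatorname{tr}Z|+\sum_i|\nu_i|^2\le C\kappa .
\]
Consider the symmetric matrix
\[
(I+sB)^{-1}+(I+\tilde B)^{-1}-I=(I+sB)^{-1}(I-sZ)(I+\tilde B)^{-1}.
\]
It is positive definite at $s=0$ and nonsingular on $[0,1]$, so it is positive
definite at $s=1$. The Gaussian integral in (ii) therefore converges, and it equals
$\det(I-Z)^{-1/2}\le1+C\kappa$.
\end{proof}

\end{document}
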